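# A One-Fifth Threshold for the Block Size in Strongly Underrelaxed Projection Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block-iterative projection algorithms allow the blocks, the weights and the underrelaxation parameters to be chosen anew at every step. We study how much accuracy this freedom can yield for $m\ge4$ affine sets, when each block contains at most $s$ sets and the initial error satisfies a source condition of order $\nu>1/2$. If $5s\le m+2$ and the total weight of each step is sufficiently small, then the best possible worst-case error after $N$ steps on exact data has order $N^{-\min(\nu,5/2)}$, for $\nu\ne5/2$. No smallness is required if $s=1$ or $60s\le m$. If $5s\ge m+4$, then suitably varying blocks attain $O(N^{-\min(\nu,7/2)})$, for $\nu\neq7/2$. In contrast, no fixed partition into four or more blocks improves on $N^{-5/2}$, and no sequential algorithm with relaxation parameters bounded away from zero improves on $N^{-1/2}$. The constants depend on $m$, but not on the dimension or on the angles between the sets. We also obtain the corresponding bounds for noisy data, and a local version for Bregman projections.

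**Key Words.** convex feasibility, block-iterative algorithms, underrelaxation, source conditions, saturation, Bregman projections.

## 1 Introduction

Suppose that a point is sought in, or close to, each of the closed convex sets $C_1,\dots,C_m\subseteq R^n$. In image reconstruction the sets come from a large and badly conditioned system of linear equations. A *block-iterative* algorithm, see Aharoni and Censor [1], treats some of the sets in each step:

$$x^k=x^{k-1}+\sum_{i=1}^m w_i^k\,\big(P_i(x^{k-1})-x^{k-1}\big),\qquad w_i^k\ge0,\qquad W_k:=\sum_{i=1}^m w_i^k\le1. \tag{1}$$

Here $P_i$ is the orthogonal projection onto $C_i$, and the *block* of step $k$ is $\{i\mid w_i^k>0\}$. The step is *underrelaxed* if $W_k<1$. Blocks of one element give *sequential* algorithms, such as the Kaczmarz method (ART), with relaxation parameters $W_k$.

Censor and Herman [5] extended (1) to Bregman projections. They proved convergence with freely varying blocks, provided that every set is used infinitely often and the positive weights stay away from zero. They also reported that, on a consistent tomographic system, 16 cycles of ART gave a much better image with relaxation parameter $0.01$ than with parameter $1$. Both runs have the same limit, so a convergence theorem cannot distinguish them. This raises three questions. (i) Can underrelaxation improve the order of convergence on consistent problems? (ii) What is the best order that any choice of weights can give? (iii) Is anything gained by letting the blocks vary?

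We study these questions for affine sets, in the worst-case framework of regularization theory [7]. The smoothness of the initial error is measured by a source condition of order $\nu$. The fully simultaneous (Landweber) method then has error $O(N^{-\nu})$ after $N$ steps, for every $\nu$. For $m\ge4$, exact data and $\nu>7/2$, our results are as follows.

| Blocks | Weights | Best worst-case error |
|---|---|---|
| single sets | relaxation bounded away from zero | at least $cN^{-1/2}$ |
| single sets, or at most $m/60$ sets | arbitrary | of order $N^{-5/2}$ |
| at most $(m+2)/5$ sets | all $W_k$ sufficiently small | of order $N^{-5/2}$ |
| a fixed partition with at least four members | arbitrary | at least $cN^{-5/2}$ |
| varying, up to $s\ge(m+4)/5$ sets | all $W_k$ as small as desired | at most $CN^{-7/2}$ |

Thus underrelaxation and variable blocks each improve the order of convergence. Under strong underrelaxation, blocks begin to improve on single sets when they may contain one fifth of the data.

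Earlier rates concern particular controls. For cyclic projections and $\nu=1/2$, the rate $N^{-1/2}$ was obtained by Borodin and Kopecká [3] for two subspaces and by Reich and Zalas [12] in general. Kindermann and Leitão [10] derived rates for Kaczmarz-type regularization methods. Jin, Zhou and Zou [9] showed that small steps remove saturation under random control when the rows of the matrix are mutually orthogonal. For spectral and worst-case analyses of the Kaczmarz method see [8], [11], [17]. Strong underrelaxation for inconsistent systems was analyzed by Censor, Eggermont and Gordon [4]. Lower bounds over all permutations are known for incremental gradient methods with constant step size [6].

Several ideas come from other areas. The symmetric sweep is that of Strang [14], and our repeated symmetrization is in the spirit of Prouhet's construction, see [16]. The positivity behind our lower bound is related to the theorem of Sheng [13] and Suzuki [15], that exponential splittings with positive coefficients have order at most two, and to quadratic obstructions in control theory [2]. The Sheng–Suzuki theorem concerns one formula whose step size tends to zero. We need a bound for arbitrary sequences of weights. Moreover, a block step is not an exponential, and we show that it can reverse the sign of the obstruction. The threshold one fifth comes from this reversal.

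Section 2 states the main theorem. Sections 3 and 4 construct the algorithms, and Section 5 proves the lower bound. Section 6 treats Bregman projections, and Section 7 returns to the three questions. An inequality needed in Section 5 is proved in the Appendix (Section 8).

## 2 The Worst-Case Error of a Schedule

Throughout, $m\ge4$, $\nu>1/2$ and $0\le\delta\le1$, and the $C_i$ are nonempty affine subspaces. Let $Q_i$ be the orthogonal projection onto the normal space of $C_i$, and put

$$G:=\frac1m\sum_{i=1}^mQ_i,\qquad Q(p):=\sum_{i=1}^mp_iQ_i\quad\text{for }p\in R^m. \tag{2}$$

For a linear system with normalized rows, $mG$ is the matrix of the normal equations.

**Definition 1** *A problem of class $(\nu,\delta)$ consists of $m$ affine subspaces of some $R^n$ and points $x^0,x^*$ such that*

$$\operatorname{dist}(x^*,C_i)\le\delta\ \text{ for all }i,\qquad x^0-x^*=G^\nu z\ \text{ with }\|z\|\le1. \tag{3}$$

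*A schedule is a list of weight vectors $w^1,\dots,w^N$ as in (1). Its worst-case error is the supremum of $\|x^N-x^*\|$ over the class. For $1\le s\le m$ and $0<\omega\le1$, we denote by $\mathcal E_N(s,\omega)$ the infimum of this error over all $N$-step schedules with blocks of at most $s$ elements and with all $W_k\le\omega$.*

The rates will be expressed through

$$\mathcal R_r(N,\delta):=N^{-\min(\nu,\,r+1/2)}+\delta^{2\nu/(2\nu+1)}+\delta^{1/2}N^{-r/2}. \tag{4}$$

The letters $c,C$ denote positive constants that may depend on $m,s,\nu,\omega$, but not on $N$, $\delta$, the schedule or the problem.

**Theorem 2** *(i) If $\nu\ne5/2$, then $\mathcal E_N(s,\omega)\le C\,\mathcal R_2(N,\delta)$ for all $s$ and $\omega$.*

*(ii) If $5s\le m+2$, then there is an $\omega_0=\omega_0(m,s)>0$ such that $\mathcal E_N(s,\omega)\ge c\,\mathcal R_2(N,\delta)$ for all $\omega\le\omega_0$. If $s=1$ or $60s\le m$, then one may take $\omega_0=1$.*

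*(iii) If $5s\ge m+4$ and $\nu\ne7/2$, then $\mathcal E_N(s,\omega)\le C\,\mathcal R_3(N,\delta)$ for all $\omega$.*

The map $x^0\mapsto x^N$ is affine, with linear part

$$T:=(I-Q(w^N))\cdots(I-Q(w^1)). \tag{5}$$

If $x^*$ is within distance $\delta$ of every $C_i$, then Pythagoras' theorem gives $\|P_i(x)-x^*\|^2\le\|x-x^*\|^2+\delta^2$. By convexity, step $k$ increases the squared distance to $x^*$ by at most $W_k\delta^2$. Applying this to the orbit that starts at $x^*$, we obtain

$$\|x^N-x^*-T(x^0-x^*)\|\le\delta\Big(\sum_kW_k\Big)^{1/2}. \tag{6}$$

## 3 Sweeps of Order Two and Three

In this section the $Q_i$ are symbols subject only to the relations $Q_i^2=Q_i$. The algebra that they generate has a basis of *reduced words*, namely $I$ and the products with no two adjacent factors equal. Let $\mathcal A_3$ be the span of the reduced words of length at most three. We call an element or a functional *invariant* if it is unchanged by all permutations of the indices.

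Define a linear functional $\ell$ on $\mathcal A_3$ by letting it vanish on words of length at most two and setting, for distinct $i,j,l$,

$$\ell(Q_jQ_iQ_j):=\frac{m-2}{m-1},\qquad \ell(Q_jQ_iQ_l):=-\frac1{m-1}. \tag{7}$$

Let $\mathbf 1:=(1,\dots,1)\in R^m$ and $V:=\mathbf 1^\perp$. For a vector $w\ge0$ with sum $W$, put $\widehat w:=w-(W/m)\mathbf 1$ and

$$\Gamma_w(p,p'):=W\langle p,p'\rangle-\frac m{m-1}\sum_iw_ip_ip_i'\qquad(p,p'\in V). \tag{8}$$

**Lemma 3** *(i) The number $\ell(Q(p')Q(w)Q(p))$ equals $\Gamma_w(p,p')$ if $p,p'\in V$, and is zero if $p$ or $p'$ is a multiple of $\mathbf 1$.*

*(ii) An invariant element of $\mathcal A_3$ is a polynomial in $G$ if and only if $\ell$ vanishes on it.*

*(iii) An invariant linear functional on $\mathcal A_3$ that vanishes on $I,G,G^2,G^3$ is a multiple of $\ell$.*

**Proof.** For all $p,p'\in R^m$, (7) gives

$$\ell(Q(p')Q_iQ(p))=\sum_{j\ne i}p_jp_j'-\frac1{m-1}\Big(\sum_{j\ne i}p_j\Big)\Big(\sum_{j\ne i}p_j'\Big), \tag{9}$$

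and (i) follows. The reduced words in $\mathcal A_3$ form five orbits, so the invariant elements form a five-dimensional space. On this space $\ell$ is nonzero, and it annihilates the four independent elements $I,G,G^2,G^3$. This proves (ii). It also proves (iii), since an invariant functional is determined by its values on invariant elements. ■

**Definition 4** *A finite list of nonnegative vectors $w^1,\dots,w^l$ is a sweep of order $r$ if it equals its own reversal, and*

$$S_h:=(I-hQ(w^l))\cdots(I-hQ(w^1))=I-hG+O(h^2), \tag{10}$$

*where the coefficients of $h,\dots,h^r$ are polynomials in $G$.*

The following cubic governs both the construction and the lower bound:

$$\chi(v):=v(v-1)\big((m+2)v-5m+2\big). \tag{11}$$

**Proposition 5** *There is a sweep of order two whose blocks are single sets. If $5s\ge m+4$, then there is a sweep of order three whose blocks have at most $s$ elements.*

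**Proof.** For the first claim, use the sets in the order $1,\dots,m,m,\dots,1$, each with weight $1/(2m)$. By symmetry, the coefficient of $h^2$ is $\frac12\big(G^2-\sum_kQ(w^k)^2\big)=\frac12\big(G^2-G/(2m)\big)$.

For the second claim we may assume that $s<m$. Given a list $w^1,\dots,w^l$, put $d^0:=0$ and $d^k:=d^{k-1}+\widehat w^k$. Call the list *balanced* if $d^l=0$. In that case Lemma 3(i), applied with each $Q(w^k)$ as the middle factor, shows that the value of $\ell$ on the coefficient of $h^3$ in the product is

$$\mathcal D:=\sum_{k=1}^l\Gamma_{w^k}(d^{k-1},d^k). \tag{12}$$

This number is additive under concatenation of balanced lists, homogeneous of degree three, and unchanged by permutations of the indices. We first find a nonzero balanced list with $\mathcal D=0$.

The list that uses the sets $1,\dots,m$ one at a time, with unit weights, has $\mathcal D>0$. Indeed, in its $k$-th step $d^k-d^{k-1}$ is constant outside coordinate $k$. By (9), each term of (12) is therefore a positive multiple of a variance, and the second term is nonzero.

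To obtain $\mathcal D<0$, divide the indices into $s$ strings of lengths $n_1,\dots,n_s$. In each step take one index from every string, going through each string cyclically, and give the index from string $j$ the weight $n_j$. Each step then has total weight $m$.

Suppose that on each string, of length $n_j$, the entries of $d$ are $-(n_j-1)/2,\dots,(n_j-1)/2$, in the order in which the indices will be used. A step raises the lowest entry by $n_j-1$ and lowers the others by one, so this pattern persists. The string contributes

$$\frac{n_j(n_j^2-1)}{12}-\frac{n_j(n_j-1)}2$$

to $\langle d^{k-1},d^k\rangle$, and $-n_j(n_j-1)^2/4$ to $\sum_iw^k_id_i^{k-1}d_i^k$. Hence every step has

$$\Gamma_{w^k}(d^{k-1},d^k)=\frac m{12(m-1)}\sum_{j=1}^s\chi(n_j). \tag{13}$$

The values of $\chi$ at $1,2,3,4,5$ are $0$, $6(2-m)$, $12(4-m)$, $12(10-m)$ and $240$. Choose the lengths as nearly equal as possible.

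If $4s\le m$, then $5s-m\ge4$ strings have length four and $m-4s$ have length five. The sum in (13) is $12\big(4m-(5s-m)(m+6)\big)<0$.

If $s<m<4s$, then all lengths are at most four, and one of them is two or three. Length three occurs only if $m\ge5$. Length four occurs only if $m>3s$, which together with $5s\ge m+4$ forces $m\ge10$. The sum is again negative.

Single-set steps can take $d$ from any point of $V$ to any other. We may therefore move from $0$ to the pattern, run through many full periods, and return to $0$. With enough periods this balanced list has $\mathcal D<0$. Appending a suitable multiple of the first list gives $\mathcal D=0$.

Now replace the list by the concatenation of its $m!$ images under permutations. If the old product was $Z_h+h^{j+1}X+O(h^{j+2})$, with $Z_h=I+O(h)$ invariant, then the new product is

$$Z_h^{m!}+h^{j+1}\sum_\sigma\sigma(X)+O(h^{j+2}).$$

After three such replacements the coefficients of $h,h^2,h^3$ are invariant, and still $\mathcal D=0$. By Lemma 3(ii) these coefficients are polynomials in $G$. The reversed list has the same three coefficients. Appending it and rescaling the weights gives a sweep of order three. ■

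## 4 A Block-Iterative Algorithmic Scheme with Increasing Relaxation Parameters

Fix a sweep of order $r$, and let $\nu\ne r+1/2$. To *apply the sweep with parameter $h$* means to perform the steps (1) with weights $hw^1,\dots,hw^l$. The constant $h_0\in(0,1/2]$ below depends only on the sweep and on $\omega$.

**Algorithm 6** *Given $1\le t\le N$, put*

$$\beta:=\frac{\nu+1/2}{r+1},\qquad J:=\int_0^t(1+y)^{-\beta}\,dy,\qquad t_0:=0.$$

*Apply the sweep successively with the parameters*

$$h_k:=\min\Big\{h_0,\ \frac JN(1+t_{k-1})^\beta\Big\},\qquad t_k:=t_{k-1}+h_k, \tag{14}$$

*until $t_k\ge t$. Then apply it $\lceil t\rceil$ more times with parameter $h_0$.*

**Proposition 7** *If $h_0$ is small enough, then Algorithm 6 has at most $CN$ steps, each of total weight at most $\omega$. The sum of all its weights is at most $Ct$, and its linear part satisfies*

$$\|TG^\nu\|\le C\big(t^{-\nu}+N^{-r}t^{-1/2}\big). \tag{15}$$

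**Proof.** Let $K$ be the number of sweeps in the first phase. Since $1+t_k\le2(1+t_{k-1})$ and $t_K\le t+1$,

$$\sum_{k\le K}h_k(1+t_{k-1})^{-\beta}\le CJ. \tag{16}$$

Each $k$ with $h_k<h_0$ contributes $J/N$ to this sum, and at most $(t+1)/h_0$ indices have $h_k=h_0$. This gives the claims about the number of steps and the weights.

Define $A:R^n\to(R^n)^m$ by $Ax:=m^{-1/2}(Q_1x,\dots,Q_mx)$, so that $A^TA=G$. Every nonempty word in the $Q_i$ has the form $A^TXA$ with $\|X\|\le m$. Let $\varphi_h(G)$ be the part of $S_h$ of degree at most $r$ in $h$. Then

$$S_h=I-hA^TM_hA=\varphi_h(G)+A^TE_hA,\qquad\|E_h\|\le Ch^{r+1}, \tag{17}$$

where $M_h$ is a polynomial in $h$ with uniformly bounded coefficients and $M_0=I$. Since $S_h$ is symmetric, $M_h$ can be taken symmetric.

Setting all $Q_i=0$ shows that $\varphi_h(0)=1$, so $\varphi_h(g)=1-hg(1+O(h))$ on $[0,1]$. Choose $h_0$ so that, for $h\le h_0$, we have $\frac12I\le M_h\le\frac32I$ and $0\le\varphi_h(g)\le e^{-hg/2}$ on $[0,1]$.

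Let $\|z\|\le1$, and put

$$\xi_k:=S_{h_k}\cdots S_{h_1}G^\nu z,\qquad\bar\xi_k:=\varphi_{h_k}(G)\cdots\varphi_{h_1}(G)G^\nu z.$$

The spectral theorem gives

$$\|A\bar\xi_k\|\le C(1+t_k)^{-\nu-1/2},\qquad\bar\xi_K=A^T\bar v\ \text{ with }\ \|\bar v\|\le Ct^{1/2-\nu}. \tag{18}$$

By (17), $\xi_k-\bar\xi_k=A^Tv_k$, where $v_0=0$ and

$$v_k=(I-h_kM_{h_k}AA^T)v_{k-1}+E_{h_k}A\bar\xi_{k-1}.$$

The operator $I-hM_hAA^T$ is self-adjoint, with spectrum in $[0,1]$, for the inner product $\langle M_h^{-1}\cdot,\cdot\rangle$. The norms belonging to $h$ and $h'$ differ by a factor of at most $1+C|h-h'|$. Because $h_k$ is nondecreasing, the product of these factors is bounded. Hence (14), (16) and (18) give

$$\|v_K\|\le C\sum_{k\le K}h_k^{r+1}(1+t_{k-1})^{-(r+1)\beta}\le CJ^{r+1}N^{-r}. \tag{19}$$

If $\beta>1$, then $J\le C$. If $\beta<1$, then $J^{r+1}\le Ct^{r+1/2-\nu}$, and we use $t\le N$. In both cases $\xi_K=A^Tv$ with $\|v\|\le C(t^{1/2-\nu}+N^{-r})$.

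Finally, $S:=S_{h_0}$ satisfies $0\le S\le I$ and $I-S\ge h_0G/2$. Therefore

$$\|S^jA^T\|^2=\|S^jGS^j\|\le\frac2{h_0}\|S^{2j}(I-S)\|\le\frac Cj.$$

Taking $j=\lceil t\rceil$ proves (15). ■

**Proof of Theorem 2(i) and (iii).** Use the sweeps of Proposition 5. By (6) and (15), the error is at most $C(t^{-\nu}+N^{-r}t^{-1/2}+\delta t^{1/2})$. Take

$$t:=\min\big\{N,\ \max\{\delta^{-2/(2\nu+1)},\ \delta^{-1}N^{-r}\}\big\},$$

with $t=N$ if $\delta=0$. The error is then at most $C\mathcal R_r(N,\delta)$. To obtain exactly $N$ steps, replace $N$ by a fixed fraction of $N$ and append steps of weight zero. For bounded $N$ the zero schedule suffices. ■

## 5 A Saturation Theorem

The lower bound uses an auxiliary vector that records how unevenly the sets have recently been used. Let $\Sigma:=\{p\in V\mid p_j\ge-1/m\text{ for all }j\}$. A weight vector $w$ with sum $W\le1$ maps this simplex into itself by

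$$p^+:=(1-W)p+\widehat w. \tag{20}$$

The block size enters only through the next lemma, which is proved in Section 8.

**Lemma 8** *Let $5s\le m+2$. There exist $\omega_0\in(0,1]$, $\gamma>0$ and a function $\kappa$ on $\Sigma$ with $|\kappa(p)|\le C\|p\|^2$, all depending only on $m$ and $s$, such that*

$$\Gamma_w(p,p^+)+\kappa(p^+)-(1-W)\kappa(p)\ge\gamma W\big(\|p\|^2+W^2\big) \tag{21}$$

*whenever $p\in\Sigma$, the block of $w$ has at most $s$ elements, and $W\le\omega_0$. If $s=1$ or $60s\le m$, then one may take $\omega_0=1$.*

For the rest of this section let $5s\le m+2$. Call a schedule *admissible* if its blocks have at most $s$ elements and all $W_k\le\omega_0$. Put

$$\Lambda:=\sum_{k=1}^NW_k^3\prod_{j<k}(1-W_j)\ \le\ 1. \tag{22}$$

We test the schedule on $m$ planes through the origin of $R^3$. For small $\theta>0$ and $0<\varepsilon\le\theta^2$, their unit normals are

$$a_1=(\varepsilon,\theta,\alpha),\qquad a_2=(\varepsilon,-\theta,\alpha),\qquad a_3=\dots=a_m=(-\sin\tau,0,\cos\tau). \tag{23}$$

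Here $\alpha:=(1-\varepsilon^2-\theta^2)^{1/2}$, and $\tau\in(0,\pi/4)$ solves $(m-2)\sin\tau\cos\tau=2\varepsilon\alpha$. Then $\sin\tau\le2\varepsilon$, and $G=\operatorname{diag}(g_1,g_2,g_3)$ with

$$2\varepsilon^2/m\le g_1\le4\varepsilon^2,\qquad g_2=2\theta^2/m,\qquad g_3=1-g_1-g_2. \tag{24}$$

For a permutation $\sigma$, let $C_i:=a_{\sigma(i)}^\perp$. The matrix $T=(T_{ij})$ of (5) depends on $\sigma$, but $G$ does not. The next proposition shows that, for some $\sigma$, error is transferred from the quickly converging coordinates into the slowly converging first coordinate.

**Proposition 9** *There exist $\theta\in(0,1/2]$ and $c>0$, depending only on $m$ and $s$, with the following property. For every $\varepsilon\in(0,\theta^2]$ and every admissible schedule there is a permutation for which*

$$\big(T_{12}^2+T_{13}^2\big)^{1/2}\ge c\,\varepsilon\Lambda\,|T_{11}|. \tag{25}$$

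**Proof.** We may assume that $T_{11}\ne0$ for all $\sigma$. Let $\mathbb E$ denote the average over $\sigma$, and let $e_1,e_2,e_3$ be the standard basis. Until $\theta$ is fixed, all constants are independent of $\theta$ and $\varepsilon$.

*Step 1: the averaged system.* The functional $X\mapsto\mathbb E\langle e_3,Xe_1\rangle$ is invariant and vanishes on polynomials in $G$. By Lemma 3(iii),

$$\mathbb E\langle e_3,Xe_1\rangle=b\,\ell(X)\qquad(X\in\mathcal A_3) \tag{26}$$

for some number $b$. Taking $X=mQ_1GQ_1$, for which $\ell(X)=m-2$, we find

$$(m-2)b=2\varepsilon\alpha\big(\langle a_1,Ga_1\rangle-\langle a_3,Ga_3\rangle\big)=-2\varepsilon\theta^2\big(1+O(\theta^2)\big). \tag{27}$$

We have $a_j=e_3+O(\theta)$, and all the numbers $\langle a_i,a_j\rangle$ and $\langle a_j,e_3\rangle$ are $1+O(\theta^2)$. Hence, for $p\in V$,

$$\begin{gathered}Q(p)=O(\theta\|p\|),\qquad Q_iQ(p)e_3=O(\theta^2\|p\|),\\ \varepsilon^{-1}Q(p)e_1=\mu e_3+O(\theta\|p\|),\end{gathered} \tag{28}$$

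where $\mu:=\sum_jp_j\beta_{\sigma(j)}$ and $\beta_j:=\langle a_j,e_1\rangle/\varepsilon\in[-2,1]$. Let $\bar\beta$ be the mean of the $\beta_j$. Since $\beta_1-\beta_3\ge1$,

$$\mathbb E\mu^2=\frac{\|p\|^2}{m-1}\sum_j(\beta_j-\bar\beta)^2\ge\frac{\|p\|^2}{2m}. \tag{29}$$

*Step 2: the transposed iteration.* Run through the weights in the reverse order $w^N,\dots,w^1$. In each step write $B:=Q(w)$ and $q:=1-W$, update $p$ by (20), and update a vector $y\in R^3$ by

$$(1-Wg_1)\,y^+=(I-B)y.$$

Start from $p=0$, and let the initial $y$ be the multiple of $e_1$ for which the final $y$ has first coordinate one. The final vector is then $(1,T_{12}/T_{11},T_{13}/T_{11})$. Note that $y$ depends on $\sigma$, whereas $p$ does not.

Define $\rho=(\rho',\rho_3)\in R^2\times R$ and $\mathcal N$ by

$$y=e_1-Q(p)e_1+\varepsilon\rho,\qquad\mathcal N:=\|p\|^2+W^2+\mathbb E\|\rho\|^2. \tag{30}$$

By (20) we have $\|p^+\|\le\|p\|+W$ and

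$$B=WG+Q(p^+)-qQ(p). \tag{31}$$

Substitution gives

$$(1-Wg_1)\rho^+=(I-B)\rho-\varepsilon^{-1}(WI-B)Q(p)e_1-\varepsilon^{-1}Wg_1Q(p^+)e_1.$$

Since $B=We_3e_3^T+O(\theta W)$, it follows from (28) that

$$\rho^+=(\rho',\,q\rho_3)+O\big(\theta W(\|p\|+W+\|\rho\|)\big). \tag{32}$$

For small $\theta$, the inequality

$$|\rho_3|\le\sqrt\theta\,(1+\|\rho'\|) \tag{33}$$

holds at every stage. It holds initially, because $\rho_3=0$. If it holds before a step and $Y:=1+\|\rho'\|$, then (32) gives $|\rho_3^+|\le(q\sqrt\theta+C\theta W)Y$ and $Y^+\ge(1-C\theta W)Y$. So it holds after the step.

Put $U:=\mathbb E(\|\rho'\|^2-\rho_3^2)$. By (32),

$$U^+-qU=W\,\mathbb E\big(\|\rho'\|^2+q\rho_3^2\big)+O(\theta W\mathcal N).$$

If $W\le1/2$, then $q\ge1/2$. If $W>1/2$, then (33) gives $\mathbb E\rho_3^2=O(\theta\mathcal N)$. In both cases,

$$U^+-qU\ge\tfrac12W\,\mathbb E\|\rho\|^2-C\theta W\mathcal N. \tag{34}$$

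*Step 3: a Lyapunov function.* Put $\Phi:=b^{-1}\mathbb E\langle e_3,(I+Q(p))y\rangle$. By (31),

$$(I+Q(p^+))(I-B)=I-WG+qQ(p)-Q(p^+)B,$$

and therefore

$$(1-Wg_1)\Phi^+-(1-Wg_3)\Phi=-\frac{W(1-g_3)}b\,\mathbb E\langle e_3,Q(p)y\rangle-\frac1b\,\mathbb E\langle e_3,Q(p^+)By\rangle. \tag{35}$$

Insert (30) on the right. By (26), words of length at most two applied to $e_1$ contribute nothing. In the first term only $\varepsilon\rho$ remains, so by (24), (27) and (28) that term is $O(\theta W\mathcal N)$. By Lemma 3(i), (27) and (28), the second term equals

$$\Gamma_w(p,p^+)-\frac\varepsilon b\,\mathbb E\langle BQ(p^+)e_3,\rho\rangle=\Gamma_w(p,p^+)+O\big(W\|p^+\|\,\mathbb E\|\rho\|\big).$$

Let $\Psi:=\Phi+\kappa(p)+KU$, with $K\ge1$ to be chosen. The values of $\kappa$ and $U$ before and after a step are $O(\mathcal N)$. In front of $\kappa+KU$ we may thus replace $1-Wg_1$ by $1$, and $1-Wg_3$ by $q$, at a cost of $O(K\theta^2W\mathcal N)$. Combining (21), (34) and (35) yields

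$$\begin{aligned}(1-Wg_1)\Psi^+-(1-Wg_3)\Psi\ \ge\ W\Big[&\gamma(\|p\|^2+W^2)+\tfrac K2\,\mathbb E\|\rho\|^2\\&-C(\|p\|+W)\big(\mathbb E\|\rho\|^2\big)^{1/2}-CK\theta\mathcal N\Big],\end{aligned} \tag{36}$$

with $C$ independent of $K$.

Choose $K$ so large that the first three terms in the bracket add up to at least $\gamma\mathcal N/2$, and that $|\kappa(p)|\le K\|p\|^2/(8m)$ on $\Sigma$. Then take $\theta$ so small that $CK\theta\le\gamma/4$. The right-hand side of (36) is now at least $\gamma W^3/4$.

Initially $\Phi=\kappa=0$ and $U\ge0$. By induction, $\Psi\ge0$ and $\Psi^+\ge q\Psi+\gamma W^3/4$ in every step. Since the weights were taken in reverse order, the final value satisfies

$$\Psi\ge\gamma\Lambda/4. \tag{37}$$

*Step 4: the final state.* Write the final $y$ as $e_1+\varepsilon z$, and let $\zeta:=\max_\sigma\|z\|$. We must show that $\zeta\ge c\Lambda$, so we may assume that $\zeta\le1$.

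By (26) and (27), $|\Phi|\le C\zeta/\theta^2$. By (28) and (30), $\rho=z+\mu e_3+O(\theta\|p\|)$. Hence (29) gives, for small $\theta$,

$$U\le C\zeta^2+C\theta^2\|p\|^2-\tfrac12\mathbb E\mu^2\le C\zeta^2-\frac{\|p\|^2}{8m}.$$

By the choice of $K$, we obtain $\Psi\le C(\theta^{-2}+K)\zeta$. Fix $\theta$ and compare with (37). ■

**Theorem 10** *Let $5s\le m+2$, $N\ge1$ and $0<L\le1$. There is a family of at most $12\,m!$ problems of class $(\nu,\delta)$, each consisting of $m$ planes in $R^3$, with the following property. Every admissible $N$-step schedule with $\Lambda\ge L$, or with $\sum_kW_k<1/2$, satisfies*

$$\|x^N-x^*\|\ge c\big(N^{-\nu}+LN^{-1/2}+\delta^{2\nu/(2\nu+1)}+(L\delta)^{1/2}\big) \tag{38}$$

*on at least one of these problems. The constant $c$ does not depend on $L$.*

**Proof.** Take $\theta$ from Proposition 9. For given $\varepsilon$ and $\sigma$, consider four problems on the planes (23). In the first three, $x^*=0$ and $x^0=g_j^\nu e_j$, for $j=1,2,3$. In the fourth, $x^0=x^*=\delta e_1/(2\varepsilon)$. All four satisfy (3).

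If $\sum_kW_k<1/2$, then $\|Te_3\|\ge\prod_k(1-W_k)\ge1/2$, and the third problem gives (38).

Suppose now that $\Lambda\ge L$, and take the permutation given by Proposition 9. If $T_{11}\ge1/2$, then by (24) and (25) one of the first three problems has error at least

$$c\,(\varepsilon^{2\nu}+\varepsilon L). \tag{39}$$

If $T_{11}<1/2$, then the fourth problem has error at least $\delta/(4\varepsilon)$. We use three values of $\varepsilon$.

First let $\varepsilon=\theta^2N^{-1/2}$. The point $e_1$ is within distance $2\varepsilon$ of every plane, so (6) gives $\|Te_1-e_1\|\le2\varepsilon\sqrt N\le1/2$. Thus (39) applies, and it yields the first two terms of (38).

Next, if $\delta>0$, let $\varepsilon=\theta^2\delta^{1/(2\nu+1)}$. Both alternatives yield the third term.

Finally, if $0<\delta\le L$, let $\varepsilon=\theta^2(\delta/L)^{1/2}$. Both alternatives yield the fourth term. If $\delta>L$, then the fourth term is at most the third. ■

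**Proof of Theorem 2(ii).** If $\sum_kW_k\ge1/2$, let $j$ be the first index with $W_1+\dots+W_j\ge1/2$. For $k\le j$ the product in (22) is at least $1/2$. By Hölder's inequality,

$$\Lambda\ge\tfrac12\sum_{k\le j}W_k^3\ge\frac1{16N^2}.$$

Theorem 10 with $L=1/(16N^2)$ therefore covers all admissible schedules. ■

**Remark 11** *The problems in Theorem 10 do not depend on the schedule. Form their Cartesian product and divide $x^0$ and $x^*$ by $(12\,m!)^{1/2}$. For each $N$ this gives one problem of class $(\nu,\delta)$, with sets of higher codimension, on which every admissible $N$-step schedule has error at least $c\mathcal R_2(N,\delta)$. The lower bound thus also holds for random or adaptive choices of admissible weights, even when these use knowledge of $x^*$.*

## 6 Underrelaxed Bregman Projections

Let $f$ be a Bregman and Legendre function whose zone is the interior of its domain. Write $D_f$ for its distance and $P_i^f$ for the Bregman projection onto $C_i$. The scheme of Censor and Herman [5] is

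$$\nabla f(x^k)=(1-W_k)\nabla f(x^{k-1})+\sum_{i=1}^mw_i^k\,\nabla f\big(P_i^f(x^{k-1})\big). \tag{40}$$

Assume that $f$ is twice continuously differentiable near a point $x^*$ of the zone, and that $H:=\nabla^2f(x^*)$ is positive definite. An example is the negative entropy at a positive vector, where $H=\operatorname{diag}(1/x_j^*)$.

For affine sets through $x^*$, form $Q_i$, $G$ and $T$ with the inner product $\langle H\cdot,\cdot\rangle$. Define the *local error* of a schedule as

$$\lim_{\eta\to0^+}\ \eta^{-1}\sup\big\{(2D_f(x^*,x^N))^{1/2}\ \big|\ x^0=x^*+G^\nu z,\ \|z\|_H\le\eta\big\}. \tag{41}$$

**Proposition 12** *Let $n\ge3$, and fix $f$ and $x^*$ as above. Then Theorem 2 with $\delta=0$ holds for the scheme (40), when the worst-case error is replaced by the supremum of (41) over all affine sets through $x^*$.*

**Proof.** The projection $P_i^f(x)$ is the point $y$ of $C_i$, in the zone, for which $\nabla f(y)-\nabla f(x)$ is orthogonal to $C_i-x^*$ in the Euclidean sense. By the implicit function theorem, $P_i^f$ is differentiable at $x^*$ with derivative $I-Q_i$. Hence step (40) has derivative $I-Q(w^k)$ at its fixed point $x^*$.

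Since $2D_f(x^*,x)=\|x-x^*\|_H^2(1+o(1))$, the limit (41) equals $\|TG^\nu\|_H$. The upper bounds follow. The lower bound follows by placing the normals (23) in the span of three $H$-orthonormal vectors. ■

## 7 On the Usefulness of Underrelaxation and of Variable Blocks

Theorem 2(i) and (ii) answer question (ii) of the Introduction for admissible schedules below the threshold. The next two corollaries answer questions (i) and (iii).

**Corollary 13** *Let $s=1$ or $60s\le m$, and let $0<\lambda\le1$. A schedule with blocks of at most $s$ elements, whose first nonzero $W_k$ is at least $\lambda$, has worst-case error at least $c\,(\lambda^3N^{-1/2}+\lambda^{3/2}\delta^{1/2})$.*

**Proof.** Here $\Lambda\ge\lambda^3$, so Theorem 10 applies with $L=\lambda^3$. ■

For these block sizes, the corollary covers unrelaxed algorithms under every control, and all weights satisfying Condition 5(i) of [5]. However smooth the initial error is, such algorithms cannot guarantee an order better than $N^{-1/2}+\delta^{1/2}$. Algorithm 6 does better because it begins with a relaxation parameter that tends to zero as the planned number of steps grows.

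**Corollary 14** *Suppose that every block of a schedule lies in one member of a fixed partition of the indices into at least four parts. Then the worst-case error of the schedule is at least $c\,\mathcal R_2(N,\delta)$, whatever its weights.*

**Proof.** Choose four indices from different parts, and let all other sets be the whole space. The schedule then acts as a sequential schedule on four sets, so the lower bound for $m=4$ and $s=1$ applies. The additional sets multiply $G$ by $4/m$, which changes only the constant. ■

In particular, let $(m+4)/5\le s<m/3$, $\nu>7/2$ and $\delta=0$. Every fixed partition into blocks of at most $s$ sets is then limited to the order $N^{-5/2}$, whereas varying blocks of the same maximal size attain $N^{-7/2}$.

These are worst-case statements for fixed $m$. They exhibit a mechanism by which small relaxation parameters help on consistent data, but we do not claim that it accounts for the particular experiment in [5]. The length of our third-order sweep contains the factor $(m!)^3$, so that sweep is not proposed for practical use.

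We have not decided the case $5s=m+3$, the best order for $(m+4)/5\le s<m$, or the exact rates at the excluded values of $\nu$. We also do not know whether $\omega_0=1$ is possible throughout Theorem 2(ii).

## 8 Appendix: An Inequality on the Simplex

Here we prove Lemma 8. The function $\kappa$ will be continuous, so it suffices to treat $0<W<1$. Write $q:=1-W=e^{-t}$, and put

$$x_j:=1+mp_j,\qquad v_j:=mw_j/W,\qquad x_j^+:=1+mp_j^+=qx_j+Wv_j.$$

Each of these three vectors is nonnegative and has sum $m$. Define

$$\phi(x):=x^2-1-2x\log x,\qquad\psi(x):=\phi'(x)-\frac{(x-1)^2}{m-1},\qquad\kappa_0(p):=\frac1{m^2}\sum_j\phi(x_j),$$

with $0\log0=0$. Then $\phi'(x)=2(x-1-\log x)$ and $x\phi'(x)-\phi(x)=(x-1)^2$. Since $\phi(1)=\phi'(1)=0$, we have $|\kappa_0(p)|\le C\|p\|^2$.

The quotient

$$\frac{\psi(x)}{(x-1)^2}=2\int_0^1\frac{y\,dy}{1+y(x-1)}-\frac1{m-1} \tag{42}$$

is decreasing in $x$ and tends to $(m-2)/(m-1)$ as $x\to1$. It is positive at $x=m$, because $m-1>2\log m$ for $m\ge4$. Thus $\psi(x)\ge c(x-1)^2$ on $(0,m]$.

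*An identity.* Fix a coordinate and omit its index. Let $x(r):=v+(x-v)e^{-r}$, which moves monotonically from $x$ to $x^+$ as $r$ goes from $0$ to $t$. For a function $u$, write

$$[u]:=\int_0^te^{r-t}u(x(r))\,dr.$$

Differentiating $e^{r-t}\phi(x(r))$ gives

$$\phi(x^+)-q\phi(x)=v[\phi']-[(x-1)^2]. \tag{43}$$

With $g:=1-q^2-2qt$, direct integration gives

$$\begin{aligned}[(x-1)^2]&=W(v-1)^2-2qt(v-1)(v-x)+qW(v-x)^2\\&=W(x-1)(x^+-1)+g(v-1)(v-x).\end{aligned} \tag{44}$$

Let $F:=\Gamma_w(p,p^+)+\kappa_0(p^+)-q\kappa_0(p)$. We have

$$m^2\Gamma_w(p,p^+)=W\sum_j\Big(1-\frac{v_j}{m-1}\Big)(x_j-1)(x_j^+-1).$$

Combine this with (43), (44) and the relations

$$\Big(1-\frac v{m-1}\Big)(v-1)=\frac{v(m-v)}{m-1}-1,\qquad\sum_j(v_j-x_j)=0.$$

The result is

$$m^2F=\sum_jv_jH_j,\qquad\text{where}\quad H:=[\psi]-g\,\frac{m-v}{m-1}\,(v-x). \tag{45}$$

*Two estimates.* The series $g=\sum_{k\ge3}2W^k/(k(k-1))$ has coefficients with sum one. Hence

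$$W^3/3\le g\le W^3(1+2W)/3. \tag{46}$$

Next, $t^2=\log^2(1-W)=W^2+W^3+\frac{11}{12}W^4+\cdots$. The coefficients $\frac2k\big(1+\frac12+\dots+\frac1{k-1}\big)$ of this series are nonincreasing, so $qt^2\le W^2-W^4/12$. Minimizing the first line of (44) over $v-x$ now gives

$$[(x-1)^2]\ge(v-1)^2\big(W-qt^2/W\big)\ge(v-1)^2W^3/12. \tag{47}$$

We show next that, in each case of the lemma,

$$F\ge cW^3. \tag{48}$$

*The case $s=1$.* The only nonzero $v_j$ equals $m$. For this coordinate $H=[\psi]\ge cW^3$, by (47).

*The case $5s\le m+2$, with $W$ small.* We claim that, as $W\to0$,

$$vH\ge W^3\Big(\frac{\chi(v)}{12(m-1)}-o(1)\Big)\qquad\text{uniformly in }x,v\in[0,m]. \tag{49}$$

Note that $|x(r)-x|\le mW$. If $|x-1|\ge\sqrt W$, then $[\psi]\ge cW^2$ while the other term of $H$ is $O(W^3)$, and (49) follows. Otherwise $x(r)=1+o(1)$, and (42), (46) and (47) give

$$\frac H{W^3}\ge\frac{(m-2)(v-1)^2-4(m-v)(v-1)}{12(m-1)}-o(1).$$

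Multiplying by $v$ gives (49).

The numbers $v_j/m$ form a probability vector. The mean of the $v_j$ with respect to it satisfies

$$\bar v:=\frac1m\sum_jv_j^2\ge\frac ms\ge\frac{5m}{m+2}.$$

Jensen's inequality for the convex quadratic $\chi(v)/v$ gives

$$\sum_j\chi(v_j)\ge m(\bar v-1)\big((m+2)\bar v-5m+2\big)\ge2m.$$

With (45) and (49), this proves (48) for all $W\le\omega_0$, if $\omega_0$ is small enough.

*The case $s\ge2$ and $60s\le m$.* Here $m\ge120$. We show that every coordinate satisfies

$$H\ge W^3(v-56)/4. \tag{50}$$

Let $X:=\max(x,x^+)$, so that $X\ge Wv$.

If $X\le9$, then (42) gives $\psi\ge(x-1)^2/6$ along the path, and (46) gives $gv\le W^3(v/3+6)$. By (47),

$$\frac H{W^3}\ge\frac{(v-1)^2}{72}-1.01\Big(\frac v3+6\Big)\ge\frac v4-14.$$

If $X>9$, use (44) and $[x]=Wv-qt(v-x)$ to rewrite $H$ as

$$H=W\Big(x+x^+-2-\frac{(x-1)(x^+-1)}{m-1}\Big)-2[\log x].$$

The fraction is at most $\min(x,x^+)$, and $[\log x]\le W\log X$. Hence

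$$H\ge W(X-2-2\log X)\ge WX/4\ge W^3v/4.$$

This proves (50). Since $\sum_jv_j^2\ge m^2/s\ge60m$, (45) gives $m^2F\ge mW^3$.

*Conclusion.* From (45), (46) and $\psi\ge c(x-1)^2$ we also have $F\ge c\sum_jw_jp_j^2-CW^3$. A suitable convex combination of this inequality and (48) gives

$$F\ge c\Big(\sum_jw_jp_j^2+W^3\Big).$$

On the other hand, (8) and $\|p^+-p\|\le CW$ give

$$\Gamma_w(p,p^+)\ge\tfrac12W\|p\|^2-C\Big(\sum_jw_jp_j^2+W^3\Big).$$

Take $\kappa:=(1-\eta)\kappa_0$. The left-hand side of (21) is then $(1-\eta)F+\eta\Gamma_w(p,p^+)$. For a sufficiently small $\eta>0$, the last two inequalities imply (21). ■

## References

[1] R. Aharoni and Y. Censor, Block-iterative projection methods for parallel computation of solutions to convex feasibility problems, *Linear Algebra and Its Applications*, 120:165–175, 1989.

[2] K. Beauchard and F. Marbach, Quadratic obstructions to small-time local controllability for scalar-input systems, *Journal of Differential Equations*, 264:3704–3774, 2018.

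[3] P.A. Borodin and E. Kopecká, Alternating projections, remotest projections, and greedy approximation, *Journal of Approximation Theory*, 260:105486, 2020.

[4] Y. Censor, P.P.B. Eggermont and D. Gordon, Strong underrelaxation in Kaczmarz's method for inconsistent systems, *Numerische Mathematik*, 41:83–92, 1983.

[5] Y. Censor and G.T. Herman, Block-iterative algorithms with underrelaxed Bregman projections, *SIAM Journal on Optimization*, 13:283–297, 2002.

[6] J. Cha, J. Lee and C. Yun, Tighter lower bounds for shuffling SGD: random permutations and beyond, *Proceedings of the 40th International Conference on Machine Learning*, 2023.

[7] H.W. Engl, M. Hanke and A. Neubauer, *Regularization of Inverse Problems*, Kluwer Academic Publishers, Dordrecht, The Netherlands, 1996.

[8] P.C. Hansen and M.E. Hochstenbach, On spectral properties and fast initial convergence of the Kaczmarz method, arXiv:2601.07498, 2026.

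[9] B. Jin, Z. Zhou and J. Zou, On the saturation phenomenon of stochastic gradient descent for linear inverse problems, *SIAM/ASA Journal on Uncertainty Quantification*, 9:1553–1588, 2021.

[10] S. Kindermann and A. Leitão, Convergence rates for Kaczmarz-type regularization methods, *Inverse Problems and Imaging*, 8:149–172, 2014.

[11] P. Oswald and W. Zhou, Convergence analysis for Kaczmarz-type methods in a Hilbert space framework, *Linear Algebra and Its Applications*, 478:131–161, 2015.

[12] S. Reich and R. Zalas, Polynomial estimates for the method of cyclic projections in Hilbert spaces, *Numerical Algorithms*, 94:1217–1242, 2023.

[13] Q. Sheng, Solving linear partial differential equations by exponential splitting, *IMA Journal of Numerical Analysis*, 9:199–212, 1989.

[14] G. Strang, On the construction and comparison of difference schemes, *SIAM Journal on Numerical Analysis*, 5:506–517, 1968.

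[15] M. Suzuki, General theory of fractal path integrals with applications to many-body theories and statistical physics, *Journal of Mathematical Physics*, 32:400–407, 1991.

[16] E.M. Wright, Prouhet's 1851 solution of the Tarry–Escott problem of 1910, *American Mathematical Monthly*, 66:199–201, 1959.

[17] R. Yu and J. Diakonikolas, Tight convergence bounds for the classical Kaczmarz method, arXiv:2609.32034, 2026.
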